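# A Square-Root Law for the Dimension of Landscape-Equivalent Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplex relaxation of a problem with $n$ variables and $k$ states uses $N=n(k-1)$ real coordinates. With a concave attractor, its local minima are the one-flip local minima of the discrete energy. We show that $\lceil\sqrt{2N}\rceil+5$ coordinates suffice for an approximate form of this correspondence. For every tolerance $\rho>0$, we construct one smooth reparametrization and one attractor that serve all energies whose one-flip changes are at most one in magnitude. Every second-order stationary point decodes to an assignment that no flip improves by more than $\rho$, and every one-flip local minimum is decoded from some continuous local minimum. For integer energies with a given bound on one-flip changes, a suitable $\rho$ makes the decoded set exactly the set of one-flip local minima.

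We also prove lower bounds for relaxations on a cube that are affine in the energy and use a fixed decoder. For $\rho<1/2$, our dimension is optimal up to an additive constant. For fixed $\rho<1/8$ and $2\sqrt N\le d\le N^{1-\Omega(1)}$, the best condition number in dimension $d$ is $\exp(\Theta((N/d)\log N))$. At such tolerances, polynomial conditioning requires $d=\Omega(N/\log N)$.

## 1 Introduction

**Multi-state relaxations.** Gradient-based solvers for coloring and max-$k$-cut commonly store a probability vector for every variable (Qiu et al., 2024). The LEMON relaxation (Anonymous, 2026) adds a concave attractor to the expected energy. Its continuous local minima are precisely the assignments that no single reassignment improves. This property, called *landscape equivalence*, was established for Ising models by Banerjee et al. (2026). These relaxations spend one real coordinate on each available flip.

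**Compact encodings.** Other solvers represent a label by one phase (Kalinin & Berloff, 2018) or by $\lceil\log_2k\rceil$ bits (Tabi et al., 2020). The LEMON paper argues against scalar labels by counting extreme points and comparing matrix ranks. Those arguments do not cover nonlinear encodings. They leave open how many coordinates landscape equivalence requires, either per variable or in total.

**Smooth parametrizations.** Levin et al. (2025) study when second-order stationary points of a parametrized problem map to stationary points of the original one. Their parametrizations are smooth and surjective, so they cannot reduce dimension. Space-filling curves reduce dimension while preserving global minima (Strongin & Sergeyev, 2000), but they introduce many local minima. The closest result we know is that of Yarotsky (2024). He constructs two-parameter models that learn a high-dimensional target by gradient flow with high probability over a prescribed target distribution. He also shows that underparametrized models always leave some targets unlearnable. We seek an approximate guarantee for every objective in a class and every second-order stationary point.

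A square root also appears in the rank threshold for Burer–Monteiro factorizations (Boumal et al., 2020). There it counts the columns of a matrix variable, whereas here it counts all variables.

**Our approach.** A gradient in $d$ coordinates has $d$ entries, but a Hessian has $d(d+1)/2$. We place the $N$ entries of the original gradient in a traceless block of the new Hessian. A traceless positive semidefinite matrix is zero, so one second-order condition tests all $N$ first-order conditions. Space-filling curves store the current point, and an exchange between two such curves removes the local minima that one curve would create. The block concavity of LEMON then lets two further coordinates exclude fractional points.

**Contributions.** The results below concern energies with one-flip changes at most one, a tolerance $\rho$ on local optimality, and equivalence after decoding.

- We construct a smooth relaxation with $\lceil\sqrt{2N}\rceil+5$ coordinates, for interactions of any order (Theorem 4.1). If every variable must have its own coordinates, $\lceil\sqrt{2(k-1)}\rceil+5$ per variable suffice (Corollary 4.3).
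- We prove that both counts are optimal up to an additive constant when $\rho<1/2$, among relaxations affine in the energy with a fixed decoder (Theorem 4.2 and Corollary 4.3).
- For fixed $\rho<1/8$, we determine the logarithm of the optimal condition number up to a constant factor when $2\sqrt N\le d\le N^{1-\Omega(1)}$ (Theorem 4.4 and Corollary 4.5).
- We obtain a compression theorem for general smooth objectives with bounded derivatives whose descent directions point inward near the boundary of a box (Theorem 5.1).

## 2 Multi-state optimization

Fix $n\ge1$ and $k\ge2$, and put $N=n(k-1)$. An *energy* is any function $\mathcal E:[k]^n\to\mathbb R$. Write $\Delta_i^b(s)$ for the change in energy when $s_i$ is replaced by $b$. The energy is *normalized* if $|\Delta_i^b(s)|\le1$ for all $s,i,b$.

**Local optimality.** An assignment $s$ is *$\rho$-optimal* if $\Delta_i^b(s)\ge-\rho$ for all $i,b$. The $0$-optimal assignments are the one-flip local minima.

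Suppose an integer energy has one-flip changes at most $W$ in magnitude. After division by $W$, its $\rho$-optimal assignments are exactly its one-flip local minima whenever $\rho<1/W$. For coloring and unweighted max-$k$-cut, one can take $W$ to be the maximum degree.

## 3 Continuous relaxation

**Simplex representation.** Let $\mathbb Q$ be the product of $n$ probability simplices on $[k]$. The extension $\mathcal E_{\mathbb Q}(p)$ is the expected energy when the labels are drawn independently from $p_1,\dots,p_n$. It is affine in each block $p_i$. LEMON minimizes $\mathcal E_{\mathbb Q}+\mathcal A_\eta$, where
$$\mathcal A_\eta(p)=\eta\sum_i(1-\|p_i\|^2).$$
We measure the distance from $p$ to an assignment $s$ by $D(p,s)=\sum_i(1-p_{i,s_i})$. Unmarked norms are Euclidean or operator norms, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 3.1 (Relaxation).** A *relaxation of dimension $d$* consists of an affine map $\mathcal E\mapsto\mathcal H_{\mathcal E}\in C^2([0,1]^d)$ and a decoder $\pi:[0,1]^d\to[k]^n$ that does not depend on $\mathcal E$. It is a *reparametrization* if
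$$\mathcal H_{\mathcal E}(x)=\mathcal E_{\mathbb Q}(\varphi(x))+\alpha(x)$$
for a fixed map $\varphi$ into $\mathbb Q$ and a fixed attractor $\alpha$, and $\pi$ chooses a most probable label in every block. A reparametrization is *separable* if $x=(x_1,\dots,x_n)$, $\varphi(x)_i=\varphi_1(x_i)$, and $\alpha(x)=\sum_i\alpha_1(x_i)$.

Affine dependence holds whenever the cost tables enter as coefficients of fixed functions. Some restriction of this kind is needed, since otherwise one could solve the discrete problem first and draw a well for each solution.

**Definition 3.2 (Stable point).** A point $x$ of a box is *$\tau$-stable* for $\mathcal H$ if:

- $\partial_j\mathcal H(x)\ge-\tau$ whenever $x_j$ is below its upper bound;
- $\partial_j\mathcal H(x)\le\tau$ whenever $x_j$ is above its lower bound;
- the Hessian, restricted to the coordinates strictly between their bounds, is $\succeq-\tau I$.

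A $0$-stable point is called *stable*, or second-order stationary.

Every local minimum is stable. A $\tau$-stable point remains $\tau$-stable when some coordinates are frozen.

**Definition 3.3 (Faithful relaxation).** A relaxation is *$\rho$-faithful* if, for every normalized $\mathcal E$:

- **(a)** every stable point of $\mathcal H_{\mathcal E}$ decodes to a $\rho$-optimal assignment;
- **(b)** every one-flip local minimum of $\mathcal E$ is decoded from a local minimum of $\mathcal H_{\mathcal E}$.

For $\kappa\ge2$, it has *condition number at most $\kappa$* if two further properties hold for every normalized $\mathcal E$. First, $\mathcal H_{\mathcal E}$ is $C^3$ and its partial derivatives of orders one to three are at most $\kappa$ in magnitude. Second, (a) holds for all $(1/\kappa)$-stable points.

For the integer energies of Section 2 and $\rho<1/W$, the decoded stable points, the decoded local minima, and the one-flip local minima form the same set. Several continuous minima may decode to one assignment.

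**Why stable points are included.** If only local minima matter and nonsmooth maps are allowed, three coordinates per variable are enough. For $k\ge5$, a Schlegel diagram of the cyclic $4$-polytope triangulates a tetrahedron with $k$ pairwise adjacent vertices. Barycentric coordinates identify it with a union of faces of the simplex that contains every edge, and LEMON's proof applies unchanged. This is the device behind tight polyhedral embeddings (Banchoff, 1965). Condition (a) requires more: derivatives at a bad point must reveal a way down.

## 4 Landscape equivalence in low dimension

The construction has a parameter $\ell$ that trades dimension for conditioning.

**Theorem 4.1 (Square-root relaxation).** *For every $n\ge1$, $k\ge2$, $\rho\in(0,1]$ and integer $1\le\ell\le N$, there is a $\rho$-faithful $C^\infty$ reparametrization of dimension*
$$d=\lceil\sqrt{2N}\rceil+2\ell+3$$
*with condition number at most $(2N/\rho)^{C\lceil N/\ell\rceil}$. For every normalized energy, each stable point satisfies $D(\varphi(x),\pi(x))\le\rho$.*

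The maps $\varphi$ and $\alpha$ depend only on $n,k,\rho,\ell$. In particular, they do not depend on the interaction graph. Taking $\ell=1$ represents an $n$-spin Ising problem with $\lceil\sqrt{2n}\rceil+5$ real variables.

**Sharp dimension.** The matching lower bound counts first and second derivatives at one point. Kuiper (1970) uses the same count to bound the codimension of tight immersions.

**Theorem 4.2 (Dimension lower bound).** *If $\rho<1/2$, every $\rho$-faithful relaxation satisfies $d(d+3)/2\ge N$. In particular, $d>\sqrt{2N}-3/2$.*

Separable relaxations retain the factor graph of the energy. They obey the same law one variable at a time.

**Corollary 4.3 (Coordinates per variable).** *For every $n\ge1$, $k\ge2$ and $\rho\in(0,1/2)$, the least number $d_1$ of coordinates per variable in a separable $\rho$-faithful reparametrization satisfies*
$$\sqrt{2(k-1)}-3/2<d_1\le\lceil\sqrt{2(k-1)}\rceil+5.$$

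For large $k$, therefore, no smooth attractor makes an encoding with $O(\log k)$ coordinates per variable faithful.

**Conditioning.** The condition number in Theorem 4.1 grows exponentially with $N/\ell$. Exponential growth in the compression ratio cannot be avoided.

**Theorem 4.4 (Conditioning lower bound).** *If $\rho<1/8$, every $\rho$-faithful relaxation of dimension $d$ and condition number at most $\kappa$ satisfies*
$$2\kappa d\ge\Big(\frac{N}{2000\,d}\Big)^{N/(4d)}.$$

**Corollary 4.5 (Optimal tradeoff).** *Fix $\rho\in(0,1/8)$ and $a\in(0,1/2)$. For large $N$ and $2\sqrt N\le d\le N^{1-a}$, the optimal condition number of a $\rho$-faithful relaxation of dimension $d$ satisfies*
$$\log\kappa=\Theta\big((N/d)\log N\big).$$
*Moreover, any $\rho$-faithful relaxation with $\kappa=N^{O(1)}$ has $d=\Omega(N/\log N)$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

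## 5 Compression

The main step does not use the discrete structure. For $0<\delta\le1/8$, put
$$Y=[\delta,1-\delta]^N,\qquad Y^\circ=[2\delta,1-2\delta]^N.$$
Call $F\in C^2(Y)$ *$\Lambda$-regular* if $\|\nabla F\|,\|\nabla^2F\|\le\Lambda$, and
$$\partial_jF(y)\le0\ \text{ when }y_j\le2\delta,\qquad \partial_jF(y)\ge0\ \text{ when }y_j\ge1-2\delta.\tag{1}$$

**Theorem 5.1 (Compression).** *Let $\Lambda\ge1$, $\xi\in(0,1)$, and let $1\le\ell\le N$ be an integer. There are a box $X$ of dimension $\lceil\sqrt{2N}\rceil+2\ell+1$, smooth maps $\psi:X\to Y$ and $\beta:X\to[0,\infty)$, and $\tau\in(0,\xi]$ with the following properties.*

1. *For every $\Lambda$-regular $F$, each $\tau$-stable point $x$ of $F\circ\psi+\beta$ satisfies $\|\nabla F(\psi(x))\|\le\xi$.*
2. *Every corner of $Y^\circ$ equals $\psi(x)$ for some $x$ with $\beta(x)\le\xi$.*
3. *The sides of $X$ have length at least one. These lengths, $1/\tau$, and the derivatives of $\psi,\beta$ up to order three are at most $(2N\Lambda/(\delta\xi))^{C\lceil N/\ell\rceil}$.*

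For example, $F(y)=\frac12\|y-y^*\|^2$ is $\sqrt N$-regular for every $y^*\in Y^\circ$. One regularized model with $\lceil\sqrt{2N}\rceil+3$ parameters therefore fits any such target to accuracy $\xi$ at every stable point.

**Construction.** Put $m=\lceil\sqrt{2N}\rceil$. Since $m(m+1)/2-1\ge N$, there are traceless symmetric $m\times m$ matrices $M_1,\dots,M_N$ that are orthonormal in the Frobenius inner product. For $z\in[-1,1]^m$, define
$$q(z)=\frac\delta m\big(z^\top M_jz\big)_{j=1}^N,\qquad\text{so that}\qquad \|q(z)\|\le\frac\delta m\|z\|^2\le\delta.$$

Two *pointers* $u^0,u^1\in\mathbb R^\ell$ address points $y^0=\zeta(u^0)$ and $y^1=\zeta(u^1)$, where $\zeta$ passes through a fine grid in $Y^\circ$. A potential $B(u,y)\ge0$ forces a free pointer to address a grid point near $y$. Appendix A defines $\zeta$ and $B$. With $t\in[0,1]$, $x=(z,u^0,u^1,t)$ and small $\theta,\nu>0$, set
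$$\begin{aligned}
\psi(x)&=(1-t)y^0+ty^1+q(z),\\
\beta(x)&=\|z\|^4+t(1-t)\big(\|y^1-y^0\|^2+\theta\big)\\
&\quad+\nu(1-t)B\big(u^1,y^0+q(z)\big)+\nu tB\big(u^0,y^1+q(z)\big).
\end{aligned}\tag{2}$$

To see why this works, scale $F$ so that $\Lambda=1$. Concavity forces $t$ to an endpoint, say $t=0$. The pointer $u^1$ then has no effect on $F$, and it settles near $y^0+q(z)$. If $z$ is not small, stationarity in $z$ makes $q(z)$ a descent direction, so increasing $t$ lowers the objective. If $z$ is small, the Hessian in $z$ is close to a multiple of the traceless matrix $\sum_j\partial_jF\,M_j$. It has a negative eigenvalue unless $\nabla F$ is small.

## 6 Conclusion

For normalized energies and any tolerance below $1/2$, the least dimension of a faithful relaxation is $\sqrt{2n(k-1)}+O(1)$. At tolerances below $1/8$, polynomially conditioned relaxations on a cube need as many coordinates as the simplex representation, up to a logarithmic factor. Conditioning is thus what justifies the size of that representation.

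The low-dimensional construction is not proposed as a faster solver. It depends on the tolerance, and its minima correspond to assignments only after decoding. We do not know whether the correspondence can be made one-to-one in dimension $O(\sqrt N)$.

## Appendix

## A Compression proofs

### A.1 Selection with one coordinate

Let $g(v)=\log(1+64v^2)$.

**Lemma A.1.** *Let $\chi_1,\dots,\chi_J\ge0$ have sum at least one, and put $h(u)=\sum_j\chi_jg(u-j)$ on $[0,J+1]$. If $u$ is $\tau$-stable for $h$ with $\tau\le1/(4(J+1)^2)$, then $|u-j|\le1/4$ for some $j$ with $\chi_j>0$.*

*Proof.* The derivative $g'$ is odd, and $g'(v)\ge1/v$ for $v\ge1$. Hence $h'(0)\le-1/J$ and $h'(J+1)\ge1/J$, so $u$ is interior. For $|v|\ge1/4$,
$$g''(v)=-\frac{128(64v^2-1)}{(1+64v^2)^2}\le-\frac{128\cdot48v^2}{(80v^2)^2}\le-\frac1{2v^2}.$$
If the conclusion failed, we would have $h''(u)\le-1/(2(J+1)^2)<-\tau$. ∎

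### A.2 Proof of Theorem 5.1

We may assume $\Lambda=1$. For general $\Lambda$, apply that case to $F/\Lambda$ with accuracy $\xi/\Lambda$, and multiply $\beta$ by $\Lambda$. Put
$$\theta=\big(\delta\xi/(34m^2)\big)^2,$$
and let $\Pi$ be coordinatewise projection onto $Y^\circ$.

**Pointers.** Take a uniform grid on $[2\delta,1-2\delta]$ that includes the endpoints, has spacing at most $\theta/N$, and has at most $2N/\theta$ points. Choose a smooth partition of unity on $\mathbb R$ indexed by this grid. The function indexed by $v$ should be positive only at points whose projection onto the interval is within $\theta/N$ of $v$. Rescaled copies of a fixed smooth step give such a partition, with $r$th derivatives $O((N/\theta)^r)$ for $r\le3$.

Split the $N$ coordinates into $\ell$ nonempty groups of size at most $\lceil N/\ell\rceil$. For one group, list the points of its product grid as $a_1,\dots,a_J$, and let $\chi_1,\dots,\chi_J$ be the product partition of unity. Choose a smooth curve on $[0,J+1]$ that equals $a_j$ on $[j-\frac14,j+\frac14]$ and moves along straight segments in between. Give the group the potential $\sum_j\chi_j(y)g(u-j)$.

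Let $\zeta$ concatenate the $\ell$ curves, and let $B$ be the sum of the $\ell$ potentials. Then $\zeta$ takes values in $Y^\circ$, so the map $\psi$ in (2) takes values in $Y$.

Choose $\nu>0$ so that $\nu B(u,y+q(z))$, its gradient in $z$, and its Hessian in $z$ all have norm at most $\theta/m$, for all $u$, $z$ and $y\in Y^\circ$. With $J$ now the largest grid size, set
$$\tau=\min\big\{\theta/m,\ \nu/(4(J+1)^2)\big\}.$$
We have $J\le(2N/\theta)^{\lceil N/\ell\rceil}$. The derivatives of $\zeta,q,B$ up to order three are bounded by a fixed polynomial in $J,N,1/\theta$, and $1/\nu$ can be bounded in the same way. This proves property 3. For property 2, take $z=0$ and $t=0$, and let $u^0$ address the corner. Then $\beta\le\theta\le\xi$.

For property 1, let $x$ be $\tau$-stable for $\mathcal H=F\circ\psi+\beta$. Write $y=\psi(x)$, $c=\nabla F(y)$ and $q=q(z)$.

**Step 1: $t$ is an endpoint.** We have
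$$\partial_t^2\mathcal H=(y^1-y^0)^\top\nabla^2F(y)(y^1-y^0)-2\|y^1-y^0\|^2-2\theta\le-2\theta<-\tau.$$
Thus $t\in\{0,1\}$. By the symmetry of (2), assume $t=0$, so that $y=y^0+q$.

**Step 2: the free pointer tracks $y$.** At $t=0$, the only term depending on $u^1$ is $\nu B(u^1,y)$. Applying Lemma A.1 to each coordinate of $u^1$ gives
$$\|y^1-\Pi y\|\le\theta.$$
Condition (1) gives $\langle c,\Pi y-y\rangle\le0$. Also $\|\Pi y-y^0\|\le\|q\|$, since $\Pi$ is nonexpansive and fixes $y^0$. Therefore
$$\langle c,y^1-y^0\rangle\le\langle c,q\rangle+\theta,\qquad \|y^1-y^0\|^2\le2\|q\|^2+2\theta^2\le\|z\|^4+\theta.\tag{3}$$

**Step 3: $z$ is small.** The first-order condition at $t=0$ gives
$$-\theta\le\partial_t\mathcal H\le\langle c,y^1-y^0\rangle+\|y^1-y^0\|^2+2\theta.$$
With (3), this yields
$$\langle c,q\rangle+\|z\|^4\ge-5\theta.\tag{4}$$
The first-order conditions in $z$ give $\langle\nabla_z\mathcal H,z\rangle\le m\tau\le\theta$, including when $z$ is on the boundary. The left side is at least $2\langle c,q\rangle+4\|z\|^4-\theta$, so
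$$\langle c,q\rangle+2\|z\|^4\le\theta.\tag{5}$$
Subtracting (4) from (5) gives $\|z\|^4\le6\theta<1$. In particular, $z$ is interior.

**Step 4: $c$ is small.** Put $M=\sum_jc_jM_j$. Then
$$\nabla_z^2\mathcal H=\frac{2\delta}mM+(Dq)^\top\nabla^2F\,Dq+\nabla^2\|z\|^4+\nu\nabla_z^2B.$$
The last three terms have norms at most $\|z\|^2$, $12\|z\|^2$ and $\theta$. Stability gives
$$\frac{2\delta}mM\succeq-(13\|z\|^2+2\theta)I\succeq-34\sqrt\theta\,I.$$
Since $M$ is traceless, the sum of its absolute eigenvalues is twice the total magnitude of its negative eigenvalues. Hence
$$\|c\|=\|M\|_F\le2m\cdot\frac{17m\sqrt\theta}{\delta}=\xi.\qquad∎$$

## B Landscape proofs

### B.1 A sufficient condition

Write $(e_b,p_{-i})$ for $p$ with block $i$ replaced by the $b$th simplex vertex.

**Lemma B.1.** *Let $0<\eta\le1/4$ and $0<\varepsilon\le\eta^2/10$. A reparametrization is $4\eta$-faithful if it has the following properties.*

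- **(i)** *We have $\alpha\ge\mathcal A_\eta\circ\varphi$. For every $s$, some $x$ satisfies $D(\varphi(x),s)\le\varepsilon$ and $\alpha(x)\le\varepsilon$.*
- **(ii)** *For every normalized energy and every stable $x$, the point $p=\varphi(x)$ satisfies*
$$D(p,\pi(x))\le\varepsilon,\qquad \mathcal E_{\mathbb Q}(e_b,p_{-i})-\mathcal E_{\mathbb Q}(p)\ge-3\eta\quad\text{for all }i,b.$$

*If (ii) holds at all $\tau$-stable points, then so does condition (a).*

*Proof.* Let $S$ have the product distribution $p$, and let $K$ count the coordinates where $S$ differs from $s$. Then $\mathbb EK=D(p,s)$ and $\mathbb E\binom K2\le D(p,s)^2/2$.

For (a), take $s=\pi(x)$. The energy difference in (ii) equals $\mathbb E\Delta_i^b(S)$, which is within $2\Pr(S\ne s)\le2\varepsilon$ of $\Delta_i^b(s)$. Thus $\Delta_i^b(s)\ge-4\eta$.

For (b), let $s$ be a one-flip local minimum. The first flip away from $s$ does not lower the energy, and each later flip lowers it by at most one. Hence $\mathcal E(S)\ge\mathcal E(s)-\binom K2$. If $D(p,s)\le1/2$, we also have
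$$1-\|p_i\|^2\ge2p_{i,s_i}(1-p_{i,s_i})\ge1-p_{i,s_i}.$$
It follows that $\mathcal H_{\mathcal E}(x)\ge\mathcal E(s)+\eta^2/2$ whenever $D(\varphi(x),s)=\eta$.

The point supplied by (i) has value at most $\mathcal E(s)+2\varepsilon$, which is smaller. A minimizer over the compact set $\{x:D(\varphi(x),s)\le\eta\}$ therefore has $D(\varphi(x),s)<\eta$. It is a local minimum on the whole cube, and it decodes to $s$. ∎

### B.2 The reparametrization

**Proposition B.2.** *Let $0<\eta\le1/4$, $0<\varepsilon\le\eta/(10N)$ and $1\le\ell\le N$. There is a smooth reparametrization of dimension $m+2\ell+3$ that satisfies (i), and satisfies (ii) at all $\tau$-stable points for some $\tau>0$. Both $1/\tau$ and the derivatives of $\mathcal H_{\mathcal E}$ of orders one to three, for normalized $\mathcal E$, are at most $\varepsilon^{-C\lceil N/\ell\rceil}$.*

*Proof.* Set
$$\varepsilon_1=\frac{\varepsilon}{4N},\qquad \mu=\varepsilon^{C_1},\qquad\delta=\mu^2,\qquad\Lambda=\delta^{-4},\qquad\xi=\delta^{C_2},$$
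where $C_1$ and then $C_2$ are sufficiently large absolute constants. Since $n,k,N,1/\eta\le1/\varepsilon$, powers of $\varepsilon$ absorb fixed polynomials in these quantities.

**Coordinates.** Index the coordinates of $y\in(0,1)^N$ by pairs $(i,a)$ with $a<k$, and put $y_{i,k}=1$. The stick-breaking map $P$ is
$$r_{i,a}=\prod_{b<a}(1-y_{i,b}),\qquad P(y)_{i,a}=r_{i,a}y_{i,a}.$$
It is a diffeomorphism onto the relative interior of $\mathbb Q$. For $p=P(y)$, we have $r_{i,a}=\sum_{b\ge a}p_{i,b}$ and $y_{i,a}=p_{i,a}/r_{i,a}$.

The function $\mathcal E_{\mathbb Q}\circ P$ is affine in each coordinate. Its values at adjacent corners of $[0,1]^N$ differ by at most one, so its partial derivatives of orders one to three are at most four in magnitude. Define
$$\Phi(y)=(\mathcal E_{\mathbb Q}+\mathcal A_\eta)(P(y))-\mu\sum_{i=1}^n\sum_{a=1}^k\log P(y)_{i,a}.$$
The last term equals $-\mu\sum_i\sum_{a<k}[\log y_{i,a}+(k-a)\log(1-y_{i,a})]$.

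For $j=(i,a)$ with $a<k$, put $f_j(y)=p_{i,a}r_{i,a+1}=r_{i,a}^2y_j(1-y_j)$. Then
$$\sum_jf_j(y)=\frac12\sum_i(1-\|p_i\|^2).\tag{6}$$
If $f_j(y)\ge\varepsilon_1$, then $r_{i,a}^2$, $y_j$ and $1-y_j$ are all at least $\varepsilon_1$. The block $p_i$ is affine in $y_j$, with $\partial_jp_{i,a}=r_{i,a}$. Consequently,
$$f_j(y)\ge\varepsilon_1\quad\Longrightarrow\quad\partial_j^2\Phi(y)\le-2\eta\varepsilon_1+\mu k/\varepsilon_1^2\le-\eta\varepsilon_1.\tag{7}$$

**Selecting a concave direction.** Number the coordinates $1,\dots,N$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\sigma\in[0,N+1]$, set
$$R(\sigma,y)=\sum_{j=1}^N\omega\big(f_j(y)/\varepsilon_1\big)g(\sigma-j),\qquad \Psi(y,\sigma)=\Phi(y)+\delta R(\sigma,y).$$
The function $R$ and its first three derivatives are at most $\varepsilon^{-C}$, with $C$ independent of $C_1$ and $C_2$. The first three derivatives of $\Psi$ have norm at most $\Lambda$ for $y\in[\delta/2,1-\delta/2]^N$.

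Let $e(\sigma)$ be a smooth curve in the convex hull of the standard basis of $\mathbb R^N$. Choose it to equal the $j$th basis vector when $|\sigma-j|\le1/4$, and to have its first three derivatives bounded by an absolute constant. For $|w|\le\delta/2$, the function
$$y\mapsto\Psi(y+we(\sigma),\sigma)$$
is $\Lambda$-regular on $Y$. Indeed, within $3\delta$ of an endpoint of $[0,1]$, the corresponding logarithm has derivative of magnitude at least $\mu/(3\delta)=1/(3\mu)$. Its sign is the one required by (1), and all other contributions are $O(1)$.

Take $\psi,\beta,\tau$ from Theorem 5.1. On $X\times[-\delta/2,\delta/2]\times[0,N+1]$, define
$$\hat y=\psi(x)+we(\sigma),\qquad\varphi=P(\hat y),\qquad \mathcal H_{\mathcal E}=\Psi(\hat y,\sigma)+w^4+\beta(x).$$
Both $\varphi$ and $\alpha=\mathcal H_{\mathcal E}-\mathcal E_{\mathbb Q}\circ\varphi$ are independent of $\mathcal E$. The stated derivative bounds follow from the chain rule. Rescaling the box to the unit cube changes them, and $\tau$, by factors at most $\varepsilon^{-C\lceil N/\ell\rceil}$. We may therefore work on the box.

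**Property (i).** All terms of $\alpha-\mathcal A_\eta\circ\varphi$ are nonnegative. Given $s$, take the corner of $Y^\circ$ with $y_{i,a}=1-2\delta$ if $a=s_i$ and $y_{i,a}=2\delta$ otherwise. Use property 2 of Theorem 5.1, with $w=0$. Then $D(\varphi,s)\le2nk\delta\le\varepsilon$, and
$$\alpha\le2nk\delta+\mu nk^2\log(1/\delta)+\delta\varepsilon^{-C}+\xi\le\varepsilon.$$

**Property (ii): distance to a vertex.** Let $(x,w,\sigma)$ be $\tau$-stable. Freezing $w$ and $\sigma$ and applying Theorem 5.1 gives
$$\|\nabla_y\Psi(\hat y,\sigma)\|\le\xi.\tag{8}$$
The first-order condition in $w$ now gives $4|w|^3\le\xi+\tau$. Thus $|w|\le\xi^{1/3}$, and $w$ is interior.

The first two derivatives of $\mathcal H_{\mathcal E}$ in $\sigma$ differ from $\delta\,\partial_\sigma R(\sigma,\hat y)$ and $\delta\,\partial_\sigma^2R(\sigma,\hat y)$ by $O(\Lambda|w|)$. Hence $\sigma$ is $O(\Lambda\xi^{1/3}/\delta)$-stable for $R(\cdot,\hat y)$. This tolerance is below $1/(4(N+1)^2)$.

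Suppose that $\max_jf_j(\hat y)\ge2\varepsilon_1$. The weights in $R$ then sum to at least one. By Lemma A.1, $e(\sigma)$ is the basis vector of a coordinate $j$ with $f_j(\hat y)\ge\varepsilon_1$. By (7),
$$\partial_w^2\mathcal H_{\mathcal E}\le-\eta\varepsilon_1+\delta\varepsilon^{-C}+12\xi^{2/3}<-\tau,$$
which contradicts stability. Thus every $f_j(\hat y)$ is less than $2\varepsilon_1$. Put $p=P(\hat y)$. Since $\max_ap_{i,a}\ge\|p_i\|^2$, equation (6) shows that the decoded assignment $s$ satisfies $D(p,s)\le4N\varepsilon_1=\varepsilon$.

**Property (ii): flip gains.** From (8),
$$\|\nabla\Phi(\hat y)\|\le\xi+\delta\varepsilon^{-C}\le\mu/k.$$
Fix $i,b$ and move block $i$ with velocity $p_{i,b}(e_b-p_i)$. Differentiating $y_{i,a}=p_{i,a}/r_{i,a}$ gives
$$\dot y_{i,a}=\mathbb 1\{a\le b\}\,\frac{p_{i,b}}{r_{i,a}}\big(\mathbb 1\{a=b\}-y_{i,a}\big),$$
which has magnitude at most one. The derivative of $\Phi$ along this motion is therefore at least $-\mu$. Explicitly,
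$$p_{i,b}\Big[\mathcal E_{\mathbb Q}(e_b,p_{-i})-\mathcal E_{\mathbb Q}(p)+2\eta(\|p_i\|^2-p_{i,b})\Big]-\mu(1-kp_{i,b})\ge-\mu.$$
Cancel $-\mu$ and divide by $p_{i,b}>0$. This gives
$$\mathcal E_{\mathbb Q}(e_b,p_{-i})-\mathcal E_{\mathbb Q}(p)\ge-2\eta-k\mu\ge-3\eta.\qquad∎$$

*Proof of **Theorem 4.1**.* Apply Proposition B.2 and Lemma B.1 with $\eta=\rho/4$ and $\varepsilon=\eta^2/(10N)$. ∎

*Proof of the upper bound in **Corollary 4.3**.* Keep these values of $\eta$ and $\varepsilon$. Apply Proposition B.2 to a single variable, with $\ell=1$ and accuracy $\varepsilon/n$, and give each variable a copy of the result. Property (i) follows by summation.

A stable point remains stable when all blocks except $i$ are frozen. The remaining objective is, up to a constant, the one-variable relaxation of $b\mapsto\mathcal E_{\mathbb Q}(e_b,p_{-i})$. This energy is normalized, because its differences are averages of one-flip changes of $\mathcal E$. Property (ii) follows block by block, and Lemma B.1 applies. ∎

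## C Lower bounds

Unary energies suffice for both bounds. For $c=(c_{i,a})_{i\in[n],\,2\le a\le k}\in\mathbb R^N$, put $c_{i,1}=0$ and
$$\mathcal E_c(s)=\sum_ic_{i,s_i}.$$
Write $\mathcal H_c$ for its relaxation. This energy is normalized exactly when $\max_ac_{i,a}-\min_ac_{i,a}\le1$ for every $i$.

### C.1 Dimension

*Proof of **Theorem 4.2**.* Let $x_0$ minimize $\mathcal H_0$. The map sending $c$ to the gradient and Hessian of $\mathcal H_c-\mathcal H_0$ at $x_0$ is linear, with values in a space of dimension $d(d+3)/2$.

If $N>d(d+3)/2$, this map has a nonzero kernel vector $c$. Scale it so that the largest range $\max_ac_{i,a}-\min_ac_{i,a}$ equals one, and let $i$ attain that range. The point $x_0$ is stable for both $\mathcal H_c$ and $\mathcal H_{-c}$. For $s=\pi(x_0)$, condition (a) gives
$$\max_ac_{i,a}-\rho\le c_{i,s_i}\le\min_ac_{i,a}+\rho.$$
Thus $\rho\ge1/2$, a contradiction. ∎

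Adding an arbitrarily small positive multiple of $\|x-x_0\|^2$ turns this spurious stable point into a strict local minimum, because $\mathcal H_{\pm c}-\mathcal H_0$ is constant up to $o(\|x-x_0\|^2)$.

*Proof of the lower bound in **Corollary 4.3**.* Restrict the preceding argument to the $k-1$ costs of the first variable. Then $\mathcal H_c-\mathcal H_0$ depends on only $d_1$ coordinates, so $d_1(d_1+3)/2\ge k-1$. ∎

### C.2 Conditioning

The costs for which a given point is stable satisfy a small linear matrix inequality. The next lemma bounds the volume of such a set. Its first step is a classical averaging argument (see Stein, 1956).

**Lemma C.1.** *Let $T=\{c\in\mathbb R^N:L(c)\succeq0\}$, where $L$ is an affine map into symmetric matrices of order at most $r$. Let $K\subseteq T$ be compact and convex, and let $b>0$. Suppose there are no $y\in K$ and $h$ with $\|h\|_\infty=b$ and $y\pm h\in T$. Then*
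$$\operatorname{vol}K\le(2b)^N(2\pi e\,r/N)^{N/2}.$$

*Proof.* Assume $\operatorname{vol}K>0$. The substitution $(y,h)\mapsto(y+h,y-h)$ gives
$$\int_K\operatorname{vol}\{h:y\pm h\in K\}\,dy=2^{-N}(\operatorname{vol}K)^2.$$
For some $y\in K$, the symmetric convex set $V=\{h:y\pm h\in T\}$ therefore has volume at least $2^{-N}\operatorname{vol}K$. By hypothesis and convexity, $V\subseteq[-b,b]^N$.

Let $L_0$ be the linear part of $L$. For $h\in V$, the inequalities $L(y)\pm L_0(h)\succeq0$ imply that $L_0(h)$ vanishes on $\ker L(y)$. This holds for all $h$, since $V$ spans $\mathbb R^N$. Restrict to the range of $L(y)$ and put
$$Z(h)=L(y)^{-1/2}L_0(h)L(y)^{-1/2}.$$
Then $V=\{h:\|Z(h)\|\le1\}$. The set $O=\{h:\|Z(h)\|_F\le1\}$ is an ellipsoid with $O\subseteq V\subseteq\sqrt r\,O$.

Write $O$ as the image of the unit ball under a matrix. Each row has norm at most $b$, so Hadamard's inequality bounds the absolute determinant by $b^N$. The unit ball has volume at most $(2\pi e/N)^{N/2}$. Hence
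$$2^{-N}\operatorname{vol}K\le\operatorname{vol}V\le r^{N/2}b^N(2\pi e/N)^{N/2}.\qquad∎$$

*Proof of **Theorem 4.4**.* Put $G=\lceil\kappa^2d^2\rceil$, and consider the grid of spacing $1/G$ in $[0,1]^d$. It has at most $(2\kappa d)^{2d}$ points. For a grid point $x$, let
$$T_x=\{c:\ x\text{ is }(1/\kappa)\text{-stable for }\mathcal H_c\}.$$
This set is given by at most $2d$ affine inequalities and one matrix inequality of order at most $d$. Together they form a linear matrix inequality of order at most $3d$.

The sets $T_x$ cover $U=[1/8,1/4]^N$. To see this, take $c\in U$ and a minimizer of $\mathcal H_c$. Keep its boundary coordinates, and round each other coordinate to an interior grid value within $1/G$. Each gradient entry changes by at most $\kappa d/G$. The Hessian changes by at most $\kappa d^2/G\le1/\kappa$ in norm. The rounded point is therefore $(1/\kappa)$-stable.

Suppose $T_x\cap U\ne\emptyset$. For costs in $U$, the only $\rho$-optimal assignment is $(1,\dots,1)$, so $x$ decodes to it. Let $y\in T_x\cap U$ and $\|h\|_\infty=3/8$. Both $y+h$ and $y-h$ have entries in $[-1/4,5/8]$, so they define normalized energies. One of them has an entry at most $-1/8<-\rho$. For that cost vector, $(1,\dots,1)$ is not $\rho$-optimal, so the vector lies outside $T_x$.

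Lemma C.1 applies with $b=3/8$ and $r=3d$, giving
$$\frac{\operatorname{vol}(T_x\cap U)}{\operatorname{vol}U}\le6^N\Big(\frac{6\pi e\,d}N\Big)^{N/2}\le\Big(\frac{2000\,d}N\Big)^{N/2}.$$
Summing over the grid yields $(2\kappa d)^{2d}\ge(N/(2000d))^{N/2}$. ∎

*Proof of **Corollary 4.5**.* In the stated range, $N/d\ge N^a$, so Theorem 4.4 gives $\log\kappa=\Omega((N/d)\log N)$. For the upper bound, apply Theorem 4.1 with $\ell=\lfloor(d-m-3)/2\rfloor$, adding one unused coordinate if necessary. For large $N$, we have $d/8\le\ell\le N$.

For the final statement, either $d>N/4000$, or Theorem 4.4 gives $2\kappa N\ge2^{N/(4d)}$. In the latter case, $d\ge N/(4\log_2(2\kappa N))$. ∎
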